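\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[small]{titlesec}
\usepackage{parskip}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}

\title{\Large Sensor counts for quadratically certified observers\\ of systems with an energy-preserving non-linearity}
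\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wynn and Goulart certify observers for dissipative systems with an energy-preserving quadratic non-linearity by a matrix inequality imposed on an invariant ball. We determine how few linear sensors this inequality needs, in the worst case, when the sensors may be chosen and the ball may be replaced by any absorbing set. The answer is $\exp(\Theta(R))$, where $R$ is a Reynolds number formed with the Frobenius norm of the non-linearity. The upper bound is constructive, gives global convergence, and is independent of the state dimension, although no gap in the damping rates is assumed. With the ball, a number of sensors proportional to the dimension can be needed at $R=12$. The lower bound holds for every output matrix, constant gain and constant Lyapunov matrix. On the same example, every observer with dissipative linear output injection and too few sensors is unstable.
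\end{abstract}

\section{Introduction}

A basic measure of a method of observer design is the number of sensors that it requires. In this paper that number is studied for the systems
\begin{equation}\label{sys}
\dot x = Ax+N(x)x, \qquad x(t)\in\RR^n,
\end{equation}
with output $Cx$, where $C\in\RR^{p\times n}$. Each row of $C$ is a \emph{sensor}. The map $N:\RR^n\to\RR^{n\times n}$ is linear, is normalized so that $N(x)y=N(y)x$, and is \emph{energy preserving}:
\begin{equation}\label{energy}
x^\top N(x)x=0,\qquad x\in\RR^n.
\end{equation}
The Jacobian of \eqref{sys} at $y$ is $A_y:=A+2N(y)$. Following Wynn and Goulart \cite{WG}, the system is assumed to be dissipative in the following sense.
\begin{itemize}
\item[(A1)] There are $d\in\RR^n$ and $\alpha,r>0$ with $A_d+\alpha I\preceq0$ and $|Ad+N(d)d|\le\alpha r$.
\end{itemize}
The ball $B_r(d)$ is then invariant and attracts every trajectory. Let
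\[
\norm{N}:=\max_{|x|=1}\norm{N(x)}_F ,
\]
which is the norm computed in \cite[Lemma 2.5]{WG}. We say that the system has \emph{Reynolds number at most $R$} if (A1) holds with $\norm{N}r/\alpha\le R$.

The designs of \cite{WG} use the observer
\begin{equation}\label{obs}
\dot{\hat x}=A\hat x+N(\hat x)\hat x-LC(x-\hat x).
\end{equation}
Their local and global convergence results, Theorems 2.6 and 2.15 there, both rest on a symmetric matrix $P\succ0$ that satisfies
\begin{equation}\label{lmi}
P(A_y+LC)+(A_y+LC)^\top P\prec0,\qquad y\in Y,
\end{equation}
on a set $Y\supseteq B_r(d)$. For convergence, it is enough to impose \eqref{lmi} where the state eventually lies. Call $Y$ \emph{absorbing} if each trajectory of \eqref{sys} lies in $Y$ for all large $t$. Let $p^\ast(R)$ be the least $p$ such that every system of Reynolds number at most $R$, in every dimension, satisfies \eqref{lmi} for some $C$ with at most $p$ rows, some $L$, some $P\succ0$ and some compact absorbing set $Y$.

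It is not evident that $p^\ast(R)$ is finite, and for $Y\supseteq B_r(d)$ the corresponding number is infinite (Proposition \ref{prop:ball}). Our main results, Theorems \ref{thm:upper} and \ref{thm:lower}, show that there is an absolute constant $c>0$ such that, for large $R$,
\begin{equation}\label{main}
\ee^{cR}\ \le\ p^\ast(R)\ \le\ \ee^{36R+O(\log^2R)}.
\end{equation}
The upper bound uses only $P=I$ and the \emph{nudging} gain $L=-kC^\top$, and the resulting observer converges globally. For nudging gains, the lower bound reflects an actual instability of the observer.

Earlier work that bears on this question is of two kinds. The first seeks a better set $Y$. Trapping balls are studied in \cite{SN,Liao}, and trapping ellipsoids obtained from quadratic invariants of $N$ in \cite{Bhatt}. If the energy is the only quadratic invariant, these ellipsoids are again balls. Ozan and Wynn \cite{OW} sample inequalities related to \eqref{lmi} along the attractor. These methods are numerical and treat one system at a time, so they give no general bound on $p$.

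The second kind counts sensors for particular equations. For the two-dimensional Navier--Stokes equations finitely many suffice, because the viscous damping of a mode grows with its wavenumber \cite{FP,AOT}. For the weakly damped Korteweg--de Vries equation, higher regularity of the attractor is used instead \cite{JST}. For the Lorenz 96 model, the non-linearity vanishes on the unobserved subspace when two thirds of the coordinates are suitably measured \cite{Law}. None of these structures follows from (A1), which allows all modes to be damped equally. We know of no earlier bound on $p$ in terms of $R$ alone, and of no earlier exponential lower bound.

The mechanism behind \eqref{main} is as follows. Energy enters the system along one direction and is dissipated in a time of order $1/\alpha$. By \eqref{energy} the non-linearity can only move this energy, and the number of directions that it can reach grows at an exponential rate of order $\norm{N}r$. The lower bound comes from a cascade that attains this rate.

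\textbf{Notation}: The Euclidean norm is $|\cdot|$, and $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms. Matrix inequalities refer to symmetric parts. The closed ball with centre $d$ and radius $r$ is $B_r(d)$, and $B_r:=B_r(0)$. The standard basis vectors are $\bs e_i$, and $\oplus$ is the Minkowski sum. For a symmetric $W\succeq0$,
\[
\cE(W):=W^{1/2}B_1=\{a: aa^\top\preceq W\}.
\]
The \emph{norm} of a quadratic map $x\mapsto N(x)x$ means $\norm{N}$. This is half the largest Frobenius norm of its Jacobian on the unit sphere.

\section{Observer Design}\label{sec:design}

The error $e:=x-\hat x$ of the observer \eqref{obs} obeys
\begin{equation}\label{err}
\dot e=(A_{x(t)}+LC)e-N(e)e .
\end{equation}
It is convenient to place the origin at $d$. In the state $(x-d)/r$ and the time $\alpha t$, and after renaming the coefficients, the system becomes
\begin{equation}\label{nf}
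\dot x=Ax+N(x)x+f,\qquad A+I\preceq0,
\end{equation}
with $|f|\le1$ and $\norm{N}\le R$. We continue to write $A_y=A+2N(y)$ for the Jacobian. A solution $(C,L,P,Y)$ of \eqref{lmi} for \eqref{nf} gives the solution $(C,\alpha L,P,d+rY)$ for the original system.

By \eqref{energy}, solutions of \eqref{nf} satisfy $\frac12\frac{d}{dt}|x|^2\le-|x|^2+|f||x|$. Hence $\limsup_{t\to\infty}|x(t)|\le|f|$, and all periodic solutions and equilibria lie in $B_{|f|}$. In Sections \ref{sec:abs} and \ref{sec:glob} it is assumed that $|f|\le1$, $\norm{N}\le R$ and $R\ge1$.

\subsection{A state absorbing set}\label{sec:abs}

We look for an absorbing set of the form $\cE(W)\oplus B_\tau$, where $\tau$ is small and $\tr W$ is bounded independently of $n$. For symmetric $W$ define
\[
\cN(W):=\sum_{i,j=1}^nW_{ij}\,N(\bs e_i)N(\bs e_j)^\top .
\]
This map is linear, and $\cN(aa^\top)=N(a)N(a)^\top$. It therefore preserves the semidefinite order, and for $W\succeq0$,
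\begin{equation}\label{Nprop}
\tr\cN(W)\le R^2\tr W,\qquad |N(a)^\top w|^2\le w^\top\cN(W)w\quad\text{for }a\in\cE(W),\ w\in\RR^n .
\end{equation}

The next lemma halves $\tau$. Its matrix equation is of the type used in ellipsoidal calculus \cite{KV} and for Gramians of quadratic systems \cite{BG}. The proof can be viewed as a coordinate-free form of the tail estimates for lattice systems \cite{BLW}, with a moving cut-off $(I+G(t))^{-1}$.

\begin{lem}\label{lem:squeeze}
Let $W\succeq0$ be symmetric and let $\tau>0$. Let $G$ solve the linear equation
\begin{equation}\label{Geq}
\dot G=AG+GA^\top+(2+3\tau R)G+\frac{3\tau}{R}\cN(G)+\frac{8}{\tau^2}\big(4\cN(W)+ff^\top\big)
\end{equation}
with $G(0)=W/\tau^2$, and put $W':=\frac{\tau^2}{4}G(\frac32)$. Then $W'\succeq0$ and
\begin{equation}\label{trstep}
1+\tr W'\le13R^2\,\ee^{9\tau R}\,(1+\tr W).
\end{equation}
If a solution of \eqref{nf} lies in $B_2\cap(\cE(W)\oplus B_\tau)$ for $0\le t\le\frac32$, then $x(\frac32)\in\cE(W')\oplus B_{\tau/2}$.
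\end{lem}

\begin{proof}
Write \eqref{Geq} as an integral equation, using the propagator $G\mapsto \ee^{tA}G\ee^{tA^\top}$. The Picard iterates starting from zero are positive semidefinite, so $G(t)\succeq0$. Since $\tr(AG)\le-\tr G$, \eqref{Nprop} gives
\[
\frac{d}{dt}\tr G\le6\tau R\,\tr G+\frac{8}{\tau^2}(4R^2\tr W+1).
\]
Hence $\tr W'\le \ee^{9\tau R}\big((\frac14+12R^2)\tr W+3\big)$, which implies \eqref{trstep}.

Along the given solution define
\[
w:=(I+G)^{-1}x,\qquad v:=Gw,\qquad q:=w^\top Gw,\qquad V:=w^\top x=|w|^2+q .
\]
Then $x=v+w$ and $|v|\le|x|\le2$, and the Cauchy--Schwarz inequality gives $v\in\cE(qG)$. At each time we may also write $x=a+b$ with $a\in\cE(W)$ and $|b|\le\tau$. At $t=0$,
\[
V=w^\top a+w^\top b\le\tau\sqrt q+\tau|w|\le\tau\sqrt{2V},
\]
so that $V(0)\le2\tau^2$.

We have $\dot V=2w^\top\dot x-w^\top\dot Gw$. The terms that contain $A$ add up to
\[
2w^\top A(w+Gw)-2w^\top AGw\le-2|w|^2 .
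\]
By \eqref{energy} and the symmetry of $N$,
\[
w^\top N(x)x=w^\top N(v)(2w+v)=w^\top N(v)(w+b)+w^\top N(a)v .
\]
While $V\le4\tau^2$ we have $|w+b|\le3\tau$. Using \eqref{Nprop},
\begin{align*}
2w^\top N(v)(w+b)&\le6\tau\sqrt{q\,w^\top\cN(G)w}\le3\tau R\,q+\frac{3\tau}{R}\,w^\top\cN(G)w,\\
2w^\top N(a)v&\le4\sqrt{w^\top\cN(W)w}\le\frac{\tau^2}{8}+\frac{32}{\tau^2}\,w^\top\cN(W)w,\\
2w^\top f&\le\frac{\tau^2}{8}+\frac{8}{\tau^2}(w^\top f)^2 .
\end{align*}
Subtracting the remaining terms of $w^\top\dot Gw$ leaves $\dot V\le-2V+\tau^2/4$. Thus $V$ never exceeds $2\tau^2$, and
\[
V(\tfrac32)\le2\ee^{-3}\tau^2+\tau^2/8\le\tau^2/4 .
\]
At that time $|w|\le\tau/2$ and $v\in\cE(qG)\subseteq\cE(W')$.
\end{proof}

The exponent in \eqref{trstep} is proportional to $\tau$, so the exponents have a bounded sum when the lemma is iterated.

\begin{prop}\label{prop:abs}
Let $m:=\lceil\log_2(16R)\rceil$, $\tau_j:=2^{1-j}$ and $W_0:=0$. Let $W_{j+1}$ be the matrix $W'$ that Lemma \ref{lem:squeeze} associates with $(W_j,\tau_j)$. Then $Y:=\cE(W_m)\oplus B_{1/(8R)}$ is absorbing for \eqref{nf}, and
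\[
\tr W_m\le(13R^2)^m\,\ee^{36R}.
\]
\end{prop}

\begin{proof}
Each solution lies in $B_2=\cE(W_0)\oplus B_{\tau_0}$ after some time $t_0$. Apply Lemma \ref{lem:squeeze} to all of its time shifts. By induction, it lies in $\cE(W_j)\oplus B_{\tau_j}$ for $t\ge t_0+3j/2$. Finally, $\tau_m\le1/(8R)$ and $\sum_j\tau_j\le4$.
\end{proof}

\subsection{Globally stable observers}\label{sec:glob}

The sensors are placed along the directions in which a state of $\cE(W_m)$ can amplify an error.

\begin{alg}[Sensor and gain selection]\label{alg}
\mbox{}
\begin{enumerate}
\item Compute $W_m$ as in Proposition \ref{prop:abs}, by solving \eqref{Geq} $m$ times.
\item Let the rows of $C$ be an orthonormal basis of the span of the eigenvectors of $\cN(W_m)$ whose eigenvalues exceed $1/16$.
\item Set $L:=-kC^\top$ with $k:=4\tr\cN(W_m)$.
\end{enumerate}
\end{alg}

\begin{thm}[Dimension-free upper bound]\label{thm:upper}
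Suppose that \eqref{sys} has Reynolds number at most $R$, where $R\ge1$, and write it in the form \eqref{nf}. Then Algorithm \ref{alg} selects
\[
p\le16R^2(13R^2)^{\lceil\log_2(16R)\rceil}\,\ee^{36R}
\]
sensors, and \eqref{lmi} holds with $P=I$ on the absorbing set $Y$ of Proposition \ref{prop:abs}. For all initial states of the system and of the observer, $e(t)\to0$. In the original time variable, $|e(t)|=O(\ee^{-\alpha t/4})$.
\end{thm}

\begin{proof}
We have $p\le16\tr\cN(W_m)\le16R^2\tr W_m$, which gives the count. Let $y=a+b$ with $a\in\cE(W_m)$ and $|b|\le1/(8R)$. By \eqref{Nprop},
\[
e^\top A_ye\le-|e|^2+2|N(a)^\top e|\,|e|+\tfrac14|e|^2\le-\tfrac12|e|^2+4e^\top\cN(W_m)e .
\]
The choice of $C$ and $k$ gives $4\cN(W_m)\preceq\frac14I+kC^\top C$. Hence $A_y+LC\preceq-\frac14I$ on $Y$.

We conclude as in \cite[Theorem 2.15]{WG}. By \eqref{energy} and \eqref{err},
\[
\tfrac12\tfrac{d}{dt}|e|^2=e^\top(A_{x(t)}+LC)e .
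\]
So $e$ exists for all time, and it decays at rate $\frac14$ once $x(t)$ stays in $Y$.
\end{proof}

\begin{rem}
The count depends on neither $n$ nor $\norm{A}_2$. The norm $\norm{N}$ is bounded independently of $n$ when the coefficients are bounded and each coordinate takes part in boundedly many quadratic interactions. The theorem thus applies uniformly to all such networks, whatever their geometry, if $r/\alpha$ is bounded. It gives no uniform bound for a family in which $\norm{N}r/\alpha$ grows with $n$, such as the Galerkin truncations of the Navier--Stokes equations.
\end{rem}

\subsection{Obstructions to observer design}

The lower bounds come from many directions that can be made unstable one at a time. From now on, no bound on $|f|$ or $\norm{N}$ is assumed in \eqref{nf}.

\begin{lem}\label{lem:trace}
Let $\xi_1,\dots,\xi_M$ be orthonormal, with span $Z$. Suppose that for each $k$ there are $y\in Y$ and $g\ge2$ such that
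\[
A_yz=-z+g(\xi_k^\top z)\xi_k,\qquad z\in Z .
\]
If \eqref{lmi} holds for some $C\in\RR^{p\times n}$, $L$ and $P\succ0$, then $p\ge M/2$.
\end{lem}

\begin{proof}
Let $E:=Z\cap\ker C$, and let $\Pi:Z\to Z$ be the projection onto $E$ that is orthogonal for the inner product defined by $P$. For $e:=\Pi\xi_k$ we have $Ce=0$ and $e^\top P\xi_k=e^\top Pe$. If $e\ne0$, then \eqref{lmi} gives
\[
0>e^\top PA_ye=(e^\top Pe)\,(g\,\xi_k^\top\Pi\xi_k-1).
\]
Thus $\xi_k^\top\Pi\xi_k\le\frac12$, which is also true if $e=0$. Summing over $k$ gives $M-p\le\dim E=\tr\Pi\le M/2$.
\end{proof}

Such directions can be attached to any system that has many well separated periodic solutions. Equilibria count as periodic solutions.

\begin{prop}\label{prop:probe}
Suppose that \eqref{nf} has periodic solutions $x^1,\dots,x^M$, and that there are orthonormal vectors $\eta_1,\dots,\eta_M$ and constants $\sigma>0$, $\Lambda\ge1$ such that, for all $t$ and all $j\ne k$,
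\[
\eta_k^\top x^k(t)\ge\sigma,\qquad \eta_j^\top x^k(t)=0,\qquad \norm{2N(x^k(t))}_2\le\Lambda .
\]
Put $\beta:=3\Lambda/\sigma$ and consider the extended system
\begin{equation}\label{ext}
\dot x=Ax+N(x)x+f-\beta\sum_{k=1}^Mz_k^2\eta_k,\qquad \dot z_k=-z_k+\beta(\eta_k^\top x)z_k .
\end{equation}
It has the form \eqref{nf}, and its non-linearity is energy preserving with norm at most $\gamma:=\norm{N}+2\beta$. For every output matrix $C$ of \eqref{ext} with at most $M/3$ rows:
\begin{enumerate}[(a)]
\item no $L$ and $P\succ0$ satisfy \eqref{lmi} on an absorbing set;
\item if $LC\preceq0$, then the zero solution of \eqref{err} is Lyapunov unstable along one of the periodic solutions $(x^k,0)$.
\end{enumerate}
\end{prop}

\begin{proof}
The added quadratic terms preserve energy. Their Jacobian has squared Frobenius norm $\beta^2\sum_k\big((\eta_k^\top x)^2+5z_k^2\big)$, which gives the bound $\gamma$.

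Let $\xi_k$ be the unit vector of the coordinate $z_k$, and let $Z$ be the span of these vectors. At $(x^k(t),0)$ the Jacobian of \eqref{ext} is block diagonal. Its $x$-block is $\preceq(\Lambda-1)I$, and its $z$-block is $-I+g\,\xi_k\xi_k^\top$ with $g=g(t)\ge3\Lambda\ge3$. An absorbing set contains every periodic orbit, so (a) follows from Lemma \ref{lem:trace}.

For (b), the orthogonal projection onto $E:=Z\cap\ker C$ has trace at least $2M/3$. Hence there are $k$ and a unit vector $\zeta\in E$ with $(\zeta^\top\xi_k)^2\ge\frac23$. Since $LC\preceq0$ and $LC\zeta=0$, the symmetric part of $LC$ annihilates $\zeta$. Therefore $(LC)^\top\zeta=0$.

Let $H$ be the sum of $LC$ and the Jacobian at $(x^k(t),0)$. Then
\[
H\zeta=H^\top\zeta,\qquad \zeta^\top H\zeta\ge\tfrac23g-1,\qquad u^\top Hu\le(\tfrac13g-1)|u|^2\quad\text{for }u\perp\zeta .
\]
The last bound uses $\Lambda\le g/3$ and $(\xi_k^\top u)^2\le\frac13|u_Z|^2$, where $u_Z$ is the component of $u$ in $Z$.

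Write $e=s\zeta+u$ with $u\perp\zeta$, and put $\Psi:=s^2-|u|^2$. The cross terms in $\dot\Psi$ cancel because $H\zeta=H^\top\zeta$. Where $\Psi>0$, it follows that
\[
\tfrac12\dot\Psi\ge s^2\zeta^\top H\zeta-u^\top Hu-\gamma|e|^3\ge\tfrac13gs^2-\gamma|e|^3\ge\tfrac12|e|^2-\gamma|e|^3 .
\]
So $\dot\Psi\ge\Psi/2$ as long as $\Psi>0$ and $|e|\le1/(4\gamma)$. Every initial error $s\zeta\ne0$, however small, therefore reaches norm $1/(4\gamma)$.
\end{proof}

\section{Examples}\label{sec:examples}

Three families of systems are given. The first shows that the invariant ball must be given up, and the other two limit what any absorbing set can achieve. Each is written in the form \eqref{nf}, and in each the state $x=f$ is an equilibrium. Moving the origin there gives a system \eqref{sys} that satisfies (A1) with $d=-f$, $\alpha=1$ and $r=|f|$. Its Reynolds number is at most $\norm{N}|f|$.

\subsection{The cost of an invariant ball}

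\begin{prop}\label{prop:ball}
For each $M\ge1$ there is a system of dimension $n=3M+2$ and Reynolds number at most $12$ with the following property. If $(d,\alpha,r)$ is any triple satisfying (A1), and \eqref{lmi} holds on $Y\supseteq B_r(d)$, then $p\ge(n-2)/6$.
\end{prop}

\begin{proof}
Take $\dot v=-v+10-h^2$, $\dot h=-h+vh$ and, for $k=1,\dots,M$,
\[
\dot s_k=-s_k-z_k^2+w_k^2,\qquad \dot z_k=-z_k+s_kz_k,\qquad \dot w_k=-w_k-s_kw_k .
\]
Here $\norm{N}\le\sqrt5/2$ and $|f|=10$. Let $\bar y$ be the state with $v=1$ and all other coordinates zero. It is the midpoint of two equilibria, with $h=\pm3$. Both lie in $B_r(d)$, so $|\bar y-d|^2+9\le r^2$.

The diagonal entries of $A_d$ are negative, so each $s_k$-coordinate of $d$ lies in $(-1,1)$. Let $y_k$ be obtained from $\bar y$ by setting $s_k=2$. Then $|y_k-d|^2\le|\bar y-d|^2+8$, so $y_k\in B_r(d)$. Lemma \ref{lem:trace} applies to the $z$-coordinates with $g=2$.
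\end{proof}

By Theorem \ref{thm:upper}, the same systems have globally convergent observers with a number of sensors that is bounded independently of $n$.

\subsection{A steady cascade on a tree}

Super-polynomial growth in $R$ already occurs when the linear part is uniform damping. The example is a cascade of Obukhov type \cite{Ob}, placed on a tree as in the dyadic models of \cite{KP}.

\begin{prop}\label{prop:tree}
For each integer $K\ge2$ there is a system with $A_d=-I$ and Reynolds number at most $52K^{3/2}$ for which conclusions (a) and (b) of Proposition \ref{prop:probe} hold whenever $p\le2^K/3$.
\end{prop}

\begin{proof}
Assign a coordinate $x_\nu$ to each node of the full binary tree of depth $K$. For a node $\nu$ of depth $j$ with parent $\nu^-$, let
\[
\dot x_\nu=-x_\nu+\lambda_jx_{\nu^-}x_\nu-\lambda_{j+1}\sum_{\mu:\,\mu^-=\nu}x_\mu^2 ,
\]
where $\lambda_1=K^{-1/2}$ and $\lambda_j=(K+1-j)/K$ for $j\ge2$. At the root, replace the parent term by the forcing $2K^{3/2}$. The non-linearity is energy preserving, and $\norm{N}\le\sqrt7/2<2$.

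For each leaf, set $x_\nu=K^{3/2}$ at the root, $x_\nu=K$ at the other nodes of the path to that leaf, and $x_\nu=0$ elsewhere. Substitution shows that this state is an equilibrium. At it, the absolute row and column sums of $2N(x)$ are at most $4K$. Apply Proposition \ref{prop:probe} to the $M=2^K$ leaf coordinates, with $\sigma=K$ and $\Lambda=4K$. Then $\beta=12$ and $\gamma\le26$.
\end{proof}

\subsection{A pulsed cascade}

The tree keeps energy at all $K$ levels at once, and this costs a Reynolds number of order $K^{3/2}$. To reach order $K$, we send the energy through the levels as a short pulse, once in each period. The pulse is a wave packet with a position $\phi$ on the circle, and it narrows geometrically from level to level. At the last level, exponentially many positions can be distinguished. The packet also carries a clock, which switches each interaction on at the right moment.

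Each interaction rotates two modes at a speed set by a third. Such rotor gates, and the idea of programming a quadratic cascade with them, are taken from Tao \cite{Tao}. We first construct the amplitudes of the pulse using time-dependent coefficients. We then realize them exactly in an autonomous system.

Fix an integer $K\ge8$ and put
\[
\delta:=10^{-5},\qquad D:=10^{13}K^2 .
\]
Define time slots $T_3:=[0,1]$, $T_4:=[1,2]$ and $T_K:=[3,4]$, and let $T_5,\dots,T_{K-1}$ divide $[2,3]$, in order, into equal intervals. Each slot has length $|T_j|\ge1/K$. For $2\pi$-periodic functions $\omega_3,\dots,\omega_K$, consider the equation in $\RR^K$
\begin{equation}\label{chain}
\dot a=-a+\sum_{j=3}^K\omega_j(t)\big(\bs e_j\bs e_{j-2}^\top-\bs e_{j-2}\bs e_j^\top\big)a+\bs e_1+\bs e_2 .
\end{equation}
Put $c_j(a):=1$ for $j=3,4$, and $c_j(a):=a_{j-1}$ for $j\ge5$.

\begin{lem}\label{lem:chain}
There are real trigonometric polynomials $\kappa_3,\dots,\kappa_K$ of degree less than $D$, with $\norm{\kappa_j}_\infty\le2\pi/(\delta|T_j|)$, and a $2\pi$-periodic function $a$ with the following properties. It solves \eqref{chain} with $\omega_j=\kappa_jc_j(a)$, and $a_K(t)\ge\delta$ for all $t$.
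\end{lem}

\begin{proof}
For given bounded $\omega$, the propagator of \eqref{chain} from time $s$ to time $t$ is $\ee^{-(t-s)}$ times an orthogonal matrix. So there is a unique periodic solution $b[\omega]$, and $|b[\omega](t)|\le\sqrt2$. Variation of constants gives
\begin{equation}\label{lip}
\sup_t\big|b[\omega](t)-b[\tilde\omega](t)\big|\le\frac{\sqrt2}{1-\ee^{-2\pi}}\sum_{j=3}^K\norm{\omega_j-\tilde\omega_j}_{L^1(0,2\pi)} .
\end{equation}

\emph{Step 1: disjoint slots.} Suppose that, on $[0,2\pi]$, each $\tilde\omega_j$ is non-negative, is supported in $T_j$ and has integral $\pi/2$. We claim that $\tilde b:=b[\tilde\omega]$ satisfies
\begin{equation}\label{ideal}
\tilde b_{j-1}\ge2\delta\ \text{ on }T_j\quad(5\le j\le K),\qquad \tilde b_K\ge2\delta\ \text{ everywhere}.
\end{equation}
The components $\tilde b_1$ and $\tilde b_2$ obey $\dot b=1-b$ for a time $2\pi-1$ before $T_3$ and $T_4$ respectively. At the start of those slots they are therefore at least $1-(1+\sqrt2)\ee^{1-2\pi}>0.9$.

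Put $\rho(t):=\ee^t\tilde b(t)$. During $T_j$ the pair $(\rho_{j-2},\rho_j)$ is turned through a right angle. For $j=3,4$ the forcing adds a non-negative amount to the final value of $\rho_j$, since the angle that remains always lies in $[0,\pi/2]$. So in all cases $\rho_j$ at the end of $T_j$ is at least $\rho_{j-2}$ at the start of $T_j$. Moreover $\rho_j$ is constant on $T_{j+1}$ for $3\le j<K$. By induction, $\rho_j\ge0.9$ on $T_{j+1}$ for these $j$, and $\rho_K\ge0.9$ on $[4,3+2\pi]$.

Periodicity of $\tilde b$ now gives $\rho_K(3)\ge0.9\,\ee^{-2\pi}$. On $T_K$ we have
\[
\rho_K=\rho_K(3)\cos\vartheta+\rho_{K-2}(3)\sin\vartheta\ge0.9\,\ee^{-2\pi}
\]
for some $\vartheta=\vartheta(t)\in[0,\pi/2]$. Since $0.9\,\ee^{-4-2\pi}>2\delta$, the claim \eqref{ideal} follows.

\emph{Step 2: polynomial switches.} The Fej\'er kernel
\[
F(t):=\frac{1}{2\pi D}\,\frac{\sin^2(Dt/2)}{\sin^2(t/2)}
\]
has degree $D-1$ and unit mass, and $0\le F(t)\le\pi/(2Dt^2)$ for $0<|t|\le\pi$. Let $\chi_j$ be its periodic convolution with the uniform probability density on the middle half of $T_j$. Then $\chi_j$ has unit mass and $0\le\chi_j\le2/|T_j|$. Its mass outside $T_j$ is at most $\varepsilon:=4\pi K/D$.

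\emph{Step 3: a fixed point.} Let $\mathcal X$ be the set of continuous $2\pi$-periodic functions $a:\RR\to\RR^K$ such that $|a_j|\le2$ for all $j$, $a_{j-1}\ge\delta$ on $T_j$ for $5\le j\le K$, and $a_K\ge\delta$ everywhere. It is non-empty, convex and closed in the uniform norm. For $a\in\mathcal X$,
\[
\mu_j:=\int_0^{2\pi}\chi_jc_j(a)\,dt\ge\delta(1-\varepsilon)-2\varepsilon\ge\delta/2 .
\]
Put $\kappa_j:=\pi\chi_j/(2\mu_j)$ and $\omega_j:=\kappa_jc_j(a)$. Then $\kappa_j$ has the stated degree and size. The function $\omega_j$ has integral $\pi/2$ and is non-negative on $T_j$. Its $L^1$ norm outside $T_j$ is at most $2\pi\varepsilon/\delta$.

Let $\tilde\omega_j$ be the restriction of $\omega_j$ to $T_j$, rescaled to have integral $\pi/2$. Then $\norm{\omega_j-\tilde\omega_j}_{L^1}\le4\pi\varepsilon/\delta$, so the right side of \eqref{lip} is at most
\[
\frac{6\pi K\varepsilon}{\delta}=\frac{24\pi^2K^2}{\delta D}<\delta .
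\]
Together with \eqref{ideal}, this shows that $b[\omega]\in\mathcal X$.

The map $a\mapsto b[\omega]$ is continuous by \eqref{lip}. Its image is uniformly Lipschitz in $t$, and hence relatively compact. By Schauder's theorem it has a fixed point, which proves the lemma.
\end{proof}

The next step removes the explicit dependence on time. For a finite set $\cI\subset\ZZ^2$ and $\theta=(\phi,t)$, define the unit vector
\[
\psi_\cI(\theta):=|\cI|^{-1/2}\big(\ee^{\ii m\cdot\theta}\big)_{m\in\cI}\in\CC^\cI .
\]
Complex spaces are regarded as real Euclidean spaces, with inner product $\operatorname{Re}u^\ast w$.

\begin{lem}\label{lem:gate}
Let $\cA,\cB,\cC\subset\ZZ^2$ be finite and non-empty. Partition each of $\cA$ and $\cC$ into $J$ labelled pieces of equal size, and write $l\sim m$ if $l\in\cC$ and $m\in\cA$ have the same label. Suppose that
\begin{equation}\label{support}
l-m+(0,k)\in\cB\qquad\text{whenever }l\sim m,\ k\in\ZZ,\ |k|<D .
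\end{equation}
Let $\kappa$ be a real trigonometric polynomial of degree less than $D$. Then there is a linear map $S:\CC^\cB\to\CC^{\cC\times\cA}$ such that, for every $\theta=(\phi,t)$,
\begin{equation}\label{gate}
S(\psi_\cB(\theta))\,\psi_\cA(\theta)=\kappa(t)\psi_\cC(\theta),\qquad S(\psi_\cB(\theta))^\ast\,\psi_\cC(\theta)=\kappa(t)\psi_\cA(\theta).
\end{equation}
The quadratic map $(u,g,w)\mapsto(-S(g)^\ast w,\,0,\,S(g)u)$ is energy preserving, and its norm is at most
\[
\Gamma:=J\,\norm{\kappa}_\infty\sqrt{|\cB|/\min(|\cA|,|\cC|)} .
\]
\end{lem}

\begin{proof}
Write $\kappa(t)=\sum_k\hat\kappa_k\ee^{\ii kt}$. Extend $g\in\CC^\cB$ by zero to $\ZZ^2$, and put $(\cM g)_\nu:=\sum_k\hat\kappa_kg_{\nu+(0,k)}$. By Parseval's identity, $\norm{\cM}_2\le\norm{\kappa}_\infty$. Define
\[
S(g)_{lm}:=\begin{cases}\lambda\,(\cM g)_{l-m},&l\sim m,\\0,&\text{otherwise},\end{cases}
\qquad \lambda:=J\sqrt{\frac{|\cB|}{|\cA||\cC|}} .
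\]
By \eqref{support}, for $l\sim m$,
\[
S(\psi_\cB(\theta))_{lm}=\frac{J\kappa(t)}{\sqrt{|\cA||\cC|}}\,\ee^{\ii(l-m)\cdot\theta}.
\]
Each $l$ is related to $|\cA|/J$ indices $m$, and each $m$ to $|\cC|/J$ indices $l$. This gives \eqref{gate}. Energy preservation is the identity $\operatorname{Re}w^\ast S(g)u=\operatorname{Re}u^\ast S(g)^\ast w$.

The Jacobian of the quadratic map has four non-zero blocks. Two of them are $S(g)$ and $-S(g)^\ast$. Summing over $l$ for each $m$ gives $\norm{S(g)}_F^2\le\lambda^2|\cA|\,|\cM g|^2\le\Gamma^2|g|^2$.

The third block is $g'\mapsto S(g')u$. It is $\cM$ followed by a matrix with $|\cC|$ rows, each of norm at most $\lambda|u|$. Its Frobenius norm is thus at most $\Gamma|u|$. In the same way, the conjugate-linear block $g'\mapsto-S(g')^\ast w$ has Frobenius norm at most $\Gamma|w|$.

Passing to real coordinates doubles each squared norm. The squared Frobenius norm of the Jacobian is therefore at most $4\Gamma^2(|u|^2+|g|^2+|w|^2)$.
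\end{proof}

The bound $\Gamma$ depends only on ratios of the sizes of the three sets. The levels of the cascade can therefore grow geometrically while the norm of each gate stays of order $K$.

\begin{thm}[Exponential lower bound]\label{thm:lower}
There are absolute constants $c,R_0>0$ such that, for each $R\ge R_0$, some system \eqref{sys}--\eqref{energy} of Reynolds number at most $R$ has the following property. For every output matrix $C$ with at most $\ee^{cR}$ rows:
\begin{enumerate}[(a)]
\item no $L$ and $P\succ0$ satisfy \eqref{lmi} on an absorbing set;
\item for every $L$ with $LC\preceq0$, the zero solution of the error equation \eqref{err} is Lyapunov unstable along some periodic solution of the system.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The levels.} Let $n_3=n_4=4$ and $n_j:=n_{j-1}+2\lfloor n_{j-2}/4\rfloor$ for $j\ge5$. These numbers are even and non-decreasing, and
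\begin{equation}\label{growth}
n_{j-1}+\tfrac13n_{j-2}\le n_j\le n_{j-1}+\tfrac12n_{j-2}.
\end{equation}
In particular $\frac43n_{j-2}\le n_j\le\frac32n_{j-1}$. Write $[q]:=\{-q,\dots,q-1\}$ and define
\begin{gather*}
\cI_0:=[4]\times[5D],\qquad \cI_1=\cI_2:=\{(0,0)\},\qquad \cI_j:=[n_j]\times[4D]\quad(3\le j\le K-2),\\
\cI_{K-1}:=[n_{K-1}]\times[5D],\qquad \cI_K:=[n_{K-2}]\times\{0\}.
\end{gather*}

\emph{The gates.} Put $j':=0$ for $j=3,4$, and $j':=j-1$ for $5\le j\le K$. We apply Lemma \ref{lem:gate} with $(\cA,\cB,\cC)=(\cI_{j-2},\cI_{j'},\cI_j)$ and the polynomial $\kappa_j$ of Lemma \ref{lem:chain}. This yields maps $S_j$ and bounds $\Gamma_j$. There are three cases.

For $j=3,4$, take $J=1$. Condition \eqref{support} is immediate, and $\Gamma_j\le(2\pi/\delta)\sqrt{80D}$.

For $5\le j\le K-1$, cut each factor of $\cA$ and $\cC$ into four equal consecutive intervals, labelled in increasing order, so that $J=16$. Suppose that $q\le q'$ are even. For $i=-2,\dots,1$, the corresponding intervals of $[q]$ and $[q']$ are $[iq/2,(i+1)q/2)$ and $[iq'/2,(i+1)q'/2)$. Points of these two intervals differ by less than $q'-q/2$. Hence, by \eqref{growth}, $l\sim m$ implies
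\[
|l_1-m_1|<n_j-\tfrac12n_{j-2}\le n_{j-1},\qquad |l_2-m_2|<5D-2D=3D .
\]
This gives \eqref{support}. Since $|\cC|\ge|\cA|$ and $|\cB|\le\frac32|\cA|$, we obtain $\Gamma_j\le40\pi K/\delta$.

For $j=K$, take $J=2$, and split $\cA$ and $\cC$ according to whether the first coordinate is negative. Then $l\sim m$ implies $|l_1-m_1|<n_{K-2}\le n_{K-1}$ and $|l_2-m_2|\le4D$. This gives \eqref{support}, and $\Gamma_K\le(4\pi/\delta)\sqrt{15D}$.

As $D=10^{13}K^2$, in all three cases $\Gamma_j=O(K)$, with an absolute constant.

\emph{The system.} The state consists of $v\in\RR$ and $u_j\in\CC^{\cI_j}$ for $0\le j\le K$. Let $\Theta$ be the skew operator that multiplies the coordinate with index $(m_1,m_2)$ by $\ii m_2$. Define
\begin{equation}\label{cascade}
\begin{aligned}
\dot v&=-v+2-|u_0|^2,\\
\dot u_0&=(\Theta-I)u_0+vu_0,\\
\dot u_j&=(\Theta-I)u_j+f_j+S_j(u_{j'})u_{j-2}-S_{j+2}(u_{(j+2)'})^\ast u_{j+2},\qquad 1\le j\le K .
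\end{aligned}
\end{equation}
Here $f_1=f_2=1$, $f_j=0$ otherwise, and a term containing $S_i$ is omitted unless $3\le i\le K$. This system has the form \eqref{nf}, with $|f|=\sqrt6$ and an energy preserving non-linearity. The state $f$ is an equilibrium, since $\Theta$ vanishes on $\CC^{\cI_1}$ and $\CC^{\cI_2}$, and every $u_{j'}$ vanishes at $f$.

The non-linearity is a sum of terms $N_\iota$, namely the gates and the interaction of $v$ with $u_0$. Each of the blocks $v,u_0,\dots,u_K$ is involved in at most three of these terms. Hence
\[
\norm{N(x)}_F^2\le3\sum_\iota\norm{N_\iota(x)}_F^2\le9\max_\iota\norm{N_\iota}^2\,|x|^2 .
\]
Thus $\norm{N}\le\gamma_0K$ for an absolute constant $\gamma_0\ge1$.

\emph{The periodic solutions.} Let $a$ be given by Lemma \ref{lem:chain}. For any $\phi$, put
\[
v=1,\qquad u_0=\psi_{\cI_0}(\phi,t),\qquad u_j=a_j(t)\,\psi_{\cI_j}(\phi,t)\quad(1\le j\le K).
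\]
Since $\partial_t\psi_\cI=\Theta\psi_\cI$, the first two equations of \eqref{cascade} hold. By \eqref{gate}, the others reduce exactly to \eqref{chain} with $\omega_j=\kappa_jc_j(a)$. So this is a periodic solution.

Let $M:=2n_{K-2}$, and for $1\le k\le M$ let $x^k$ be the solution with $\phi=2\pi k/M$. The vectors $\eta_k:=\psi_{\cI_K}(2\pi k/M,t)$ do not depend on $t$, and they are orthonormal. The last block of $x^k$ is $a_K(t)\eta_k$, with $a_K\ge\delta$. Also $|x^k(t)|\le\sqrt6$. Proposition \ref{prop:probe} therefore applies with $\sigma=\delta$ and $\Lambda=2\sqrt6\,\gamma_0K$.

The extended system has the equilibrium $(f,0)$, and its Reynolds number is at most $\gamma_1K$ for an absolute constant $\gamma_1$. It satisfies (a) and (b) whenever $p\le M/3$, and \eqref{growth} gives $M\ge8(4/3)^{(K-6)/2}$. Taking $K=\lfloor R/\gamma_1\rfloor$ completes the proof.
\end{proof}

Theorem \ref{thm:upper} and Theorem \ref{thm:lower}(a) together prove \eqref{main}.

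\begin{rem}
Theorem \ref{thm:lower} does not exclude an observer with fewer sensors whose gain is not dissipative and whose convergence is proved without \eqref{lmi}. Its example also uses a skew linear part. If $A_d$ is required to be symmetric, the results above place the logarithm of the worst-case number of sensors only between constant multiples of $R^{2/3}$ and $R$. The constants have not been optimized, and \eqref{main} is a scaling law rather than a practical sensor count.
\end{rem}

\section{Conclusions}

The number of sensors required by the matrix inequality of \cite{WG} has been studied for dissipative systems with an energy-preserving non-linearity. On an invariant ball, this number can be proportional to the dimension at a fixed Reynolds number. On a suitable absorbing set, $\ee^{O(R)}$ well chosen sensors give a globally convergent observer in every dimension. A pulsed cascade shows that no choice of absorbing set, sensors, constant gain or constant Lyapunov matrix improves on this, apart from the constant in the exponent.

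\end{document}
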